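\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Reg}{\mathcal{R}}

\title{\LARGE\bf Hybrid path-lifting to gimbal angles: exact steering limits for control moment gyroscopes and four-gimbal platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid path-lifting extracts attitude coordinates that are free to jump. Gimbal angles cannot jump, and the maps they define have singularities. This paper determines the reach of hybrid lifting for two such maps, taking gimbal rates as inputs and gimbal travel as unlimited. The first is the momentum map of $N\ge4$ identical single-gimbal control moment gyroscopes whose axes are not all parallel. Exact causal steering with bounded gimbal rates is possible on every compact connected subset of the interior of the momentum envelope if and only if each axis direction is shared by at least two rotors, and by at least three when there are only two directions. No geometry with four or five rotors qualifies. When the condition holds, a hysteresis law with finitely many modes suffices. In contrast, a law that depends continuously on the command, whatever its memory or preview, cannot be exact on the convex hull of the envelope scaled by more than $1-2/N$. This bound is sharp for two groups of three rotors. The second map is the attitude of the orthogonal four-gimbal platform. Over all exact causal laws, the infimum of the worst-case ratio of gimbal rate to body rate is an explicit constant, approximately $1.448$, and laws with two modes approach it.
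\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

No continuous feedback globally stabilizes a point of $\mathrm{SO}(3)$ \cite{bhat}. Hybrid path-lifting gives a way around this obstruction. A controller is designed in convenient coordinates, and an algorithm with memory and hysteresis supplies those coordinates along the motion. Mayhew et al.\ built such an algorithm for unit quaternions \cite{mayhew}. Martins et al.\ extended it to the modified Rodrigues parameters (MRP) and studied the transfer of stability through it \cite{martins}.

These algorithms rely on two facts. The map being inverted is a covering, and the lifted variable exists only in software, so it can be reset. Both fail for the lifting problems posed by attitude hardware. An array of control moment gyroscopes (CMGs) produces a commanded torque only if its gimbal angles lift the commanded momentum path. A gimbaled platform holds a commanded attitude only if its angles lift the attitude path. The lift must be computed without knowledge of the future, and it must have bounded speed. Where such a lift exists, a controller designed for an ideal actuator keeps its guarantees. The questions are where it exists, whether switching is needed, and how fast the gimbals must turn.

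\subsection{Related Work}

The singular configurations of CMG arrays were described by Margulies and Aubrun \cite{margulies}. A quadratic form divides them into hyperbolic, or passable, and elliptic, or impassable \cite{bedrossian}. Kurokawa found that arrays of six or more rotors arranged in parallel groups can be free of internal impassable surfaces, whereas arrays with independent axes have them. He also analyzed the global steering problem for the four-rotor pyramid \cite{kurokawa98,kurokawa07}. This suggests the dividing line proved below. Local passability does not settle the question, however. A passable singularity still cannot be visited by a causal law with bounded rates, and an impassable one might be avoided by planning.

Many steering laws are available. They include momentum distribution for roof arrays \cite{yoshikawa}, gradient null motion and constrained laws \cite{kurokawa07}, singularity-robust inverses that accept a torque error \cite{wie}, and off-line optimization \cite{dearing}. A recent continuation method crosses singularities at the cost of a bounded excursion \cite{borisevich}.

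In robotics, Gottlieb showed that every smooth map from a torus to $\mathrm{SO}(3)$ has singularities \cite{gottlieb}. Baker and Wampler obtained topological obstructions to repeatable tracking algorithms \cite{baker}; see \cite{pavesic} for a survey. Four-joint wrists have long been used to avoid singular configurations \cite{long}.

Several ideas below are borrowed. The winding argument in Theorem~\ref{thm:cont} adapts those of \cite{baker,kurokawa98}. The hysteretic patching of finitely many vector fields is in the spirit of \cite{prieur}. The adversary in Theorem~\ref{thm:rate} plays a spherical version of the lady-in-the-lake strategy \cite{basar}.

\subsection{Contributions}

All CMG results concern $N\ge4$ identical rotors whose axes are not all parallel.
\begin{enumerate}
\item Theorem~\ref{thm:main} classifies the arrays that can be steered exactly and causally on every compact connected subset of the interior of the envelope. If some axis direction carries a single rotor, even off-line planning with unlimited rates fails.
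\item Theorem~\ref{thm:cont} shows that switching is necessary for this. It bounds from below the error of every continuous law, including laws with internal states, dither or preview.
\item Theorem~\ref{thm:depth} treats arrays with well-spread axes. For the six-rotor dodecahedral array, a hybrid law is exact on the ball of radius $3.6$ rotor momenta, while no continuous law reaches $2.88$.
\item Theorem~\ref{thm:stab} carries linear MRP feedback through the array with exponential stability from every attitude. For the arrays of Theorem~\ref{thm:main} and suitable gains, the total momentum may take any magnitude below the inradius of the envelope.
\item Theorem~\ref{thm:rate} gives the optimal worst-case gimbal rate of the orthogonal four-gimbal platform.
\end{enumerate}

\subsection{Organization}

Section~\ref{s:not} fixes the notation. Section~\ref{s:map} studies the momentum map, and Section~\ref{s:alg} builds the hybrid algorithm. Section~\ref{s:main} states the results on workspaces, and Section~\ref{s:app} applies them to attitude stabilization. Section~\ref{s:rate} treats the platform, and Section~\ref{s:end} concludes. The proofs are in the appendices.

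\section{Notation and Preliminaries}\label{s:not}

The flat torus is $\T^n=(\R/2\pi\mathbb Z)^n$, the Euclidean norm is $\|\cdot\|$, and $\B$ is the closed unit ball. Hybrid systems have flow set $C$, jump set $D$ and solutions on hybrid time $(t,j)$, as in \cite{goebel}.

Let $f:\T^n\to\R^m$ be smooth, with Jacobian $A(\theta)$. A configuration $\theta$ is \emph{regular} if $A(\theta)$ has rank $m$ and \emph{singular} otherwise. The regular configurations form an open set $\Reg$. A \emph{regular self-motion} is a continuous path in $\Reg$ along which $f$ is constant.

\begin{defn}\label{def:steer}
A compact set $W\subset\R^m$ is \emph{steerable} if there are $\theta^0\in f^{-1}(W)$, a constant $L$ and a rule with the following properties. To each $1$-Lipschitz command $b:\R_{\ge0}\to W$ with $b(0)=f(\theta^0)$, it assigns an $L$-Lipschitz path $\theta$ with $\theta(0)=\theta^0$ and $f\circ\theta=b$. The value $\theta(t)$ depends only on the restriction of $b$ to $[0,t]$.
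\end{defn}

A CMG array has $N\ge4$ rotors with unit gimbal axes $g_1,\dots,g_N$, not all parallel. The momentum $h_i(\theta_i)$ of rotor $i$ is a unit vector that turns in the plane $g_i^\perp$, with derivative $\tau_i=g_i\times h_i$. The momentum map and the \emph{envelope} are
\[
h(\theta)=\sum_{i=1}^N h_i(\theta_i),\qquad \E=h(\T^N).
\]
Let $P_i$ be the orthogonal projection onto $g_i^\perp$ and $c_i(u)=\|P_iu\|$. The convex hull $\Z$ of $\E$ is the sum of the unit discs of these planes. Its support function is $s(u)=\sum_ic_i(u)$.

A \emph{cluster} is a maximal set of rotors with parallel axes. The cluster sizes are $N_1,\dots,N_k$, with $k\ge2$. The array is \emph{fully steerable} if every nonempty compact connected subset of $\inte\E$ is steerable. The \emph{pyramid} has its four axes normal to the faces of a regular tetrahedron. The \emph{dodecahedral array} has its six axes normal to the faces of a regular dodecahedron.

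\section{Properties of the map $h:\T^N\to\R^3$}\label{s:map}

Suppose that $A(\theta)$ has rank $m-1$, and let $u$ be a unit vector normal to its image. Let $Q$ be minus the Hessian of $u^\top f$, restricted to $\ker A(\theta)$. The configuration is \emph{hyperbolic} if $Q$ takes both signs.

For the momentum map, $u$ is normal to every $\tau_i$. With $\sigma_i=u^\top h_i$, one has $|\sigma_i|=c_i(u)$, $g_i\times u=\sigma_i\tau_i$, and
\begin{equation}\label{eq:Q}
Q(\xi)=\sum_i\sigma_i\xi_i^2\quad\text{for}\quad\sum_i\xi_i\tau_i=0 .
\end{equation}
The first two items of the next lemma are standard.

\begin{lem}\label{lem:local}
Let $f:\T^n\to\R^m$ be smooth.
\begin{enumerate}
\item A hyperbolic configuration is mapped to an interior point of $f(\T^n)$.
\item If $Q$ is positive definite, then $f$ has the form $(p,y)\mapsto(p,G(p)-\|y\|^2)$ in suitable local coordinates.
\item Let $W$ be compact, and let all singular configurations in $f^{-1}(W)$ be hyperbolic. Then there is a compact $K^0\subset\Reg$ that meets every nonempty fiber over $W$, and to which every regular point of $f^{-1}(W)$ is joined by a regular self-motion.
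\end{enumerate}
\end{lem}
\begin{proof} See Appendix~\ref{a:local}. \end{proof}

Let $\mu$ be the least eigenvalue of $\sum_ig_ig_i^\top$. If $\mu>0$, the $\tau_i$ cannot all be parallel, so every singular configuration has rank two.

\begin{lem}\label{lem:where}
\begin{enumerate}
\item Regard the momentum of a cluster of $n\ge3$ rotors as a map into its plane. Its singular configurations over the open disc of radius $n$ are hyperbolic.
\item If $\mu>1$, a singular configuration with $Q\ge0$ satisfies $u^\top h\ge s(u)-4/(\mu-1)$.
\item For the dodecahedral array, every singular configuration with $\|h\|\le3.6$ is hyperbolic.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix~\ref{a:where}. \end{proof}

The last property is global. It needs no genericity assumption on the axes.

\begin{lem}\label{lem:lone}
If some cluster consists of one rotor, then some polygonal path in $\inte\E$ has no continuous lift to $\T^N$, from any initial configuration.
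\end{lem}
\begin{proof} See Appendix~\ref{a:lone}. \end{proof}

\section{Hybrid Path-lifting Algorithm for gimbal angles}\label{s:alg}

The algorithm of \cite{martins} jumps to a better point of the same fiber when its output leaves a safe region. Here that jump is replaced by a fast self-motion, and a discrete state remembers which self-motion was chosen.

\begin{defn}
A compact set $K\subset\Reg$ is a \emph{refuge} for a compact set $W$ if $K_W=K\cap f^{-1}(W)$ is nonempty and each of its points is joined to $\inte K$ by a regular self-motion.
\end{defn}

In Lemma~\ref{lem:local}(3), every compact neighborhood of $K^0$ in $\Reg$ is a refuge, provided $f^{-1}(W)\ne\emptyset$.

Fix a refuge $K$. The regular part of a fiber is a manifold, so each self-motion can be taken constant or an embedded smooth arc. Extend its velocity to a vector field with compact support in $\Reg$, and project that field orthogonally onto $\ker A$. The points whose forward orbit meets $\inte K$ form an open subset of $\Reg$.

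By compactness, there are finitely many such fields $V_q$, nonempty compact sets $F_q$ with union $K_W$, and $\Delta>0$ such that the forward $V_q$-orbit of each point of
\[
S_q=\{\theta:\dist(\theta,F_q)\le2\Delta\}
\]
meets $\inte K$. Again by compactness, there are $T_0,\varepsilon>0$ with two properties. First, each of these orbits reaches, within time $T_0$, a point whose closed $3\varepsilon$-ball lies in $\inte K$. Second, the closed $\varepsilon$-neighborhood $\mathcal N$ of all these orbit segments of duration $T_0$ lies in $\Reg$. Let $A^\#$ be a smooth matrix function on $\T^n$ that equals $A^\top(AA^\top)^{-1}$ near $\mathcal N$.

The algorithm $\mathcal H$ has state $(\theta,q)$. Its inputs are a commanded velocity $v$ and a locally bounded scalar $r\ge\|v\|$, and its data are
\begin{align*}
\dot\theta&=A^\#(\theta)v+k_0\,r\,V_q(\theta),\quad\dot q=0&&\text{on }C,\\
\theta^+&=\theta,\quad q^+\in\argmin\nolimits_{q'}\dist(\theta,F_{q'})&&\text{on }D,
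\end{align*}
\begin{align*}
C&=\{(\theta,q):\theta\notin\inte K\text{ or }\dist(\theta,F_q)\le\Delta\},\\
D&=\{(\theta,q):\theta\in K\text{ and }\dist(\theta,F_q)\ge\Delta\}.
\end{align*}
The sets $C$ and $D$ are closed and cover the state space, and the jump map has closed graph. The gimbal angles never jump.

\begin{lem}\label{lem:alg}
There are $k_0,\eta,L>0$ with the following property. Add to $\dot\theta$ a disturbance $d$ with $\|d\|\le r$. Evaluate $C$, $D$ and $q^+$ at a measurement within $\eta$ of $\theta$. If $\theta\in F_q$ initially, then, as long as $f(\theta)$ remains in $W$:
\begin{enumerate}
\item $\theta\in\mathcal N$, $\|\dot\theta\|\le Lr$ and $\frac{d}{dt}f(\theta)=v+A(\theta)d$;
\item at most $(2L/\Delta)\int_0^tr$ jumps occur up to time $t$.
\end{enumerate}
In particular, $W$ is steerable from every point of $K_W$, with lifts that stay in $\mathcal N$.
\end{lem}
\begin{proof} See Appendix~\ref{a:alg}. \end{proof}

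\section{Workspaces of hybrid and continuous steering laws}\label{s:main}

Call a configuration \emph{spread} if no cluster has all its momenta on one line.

\begin{thm}\label{thm:main}
An array of $N\ge4$ identical rotors with $k\ge2$ clusters is fully steerable if and only if
\[
\min_jN_j\ge\begin{cases}3,&k=2,\\2,&k\ge3.\end{cases}
\]
In that case, every nonempty compact $W\subset\inte\E$ has a refuge, which can be chosen to contain any given spread configuration.
\end{thm}
\begin{proof} See Appendix~\ref{a:main}. \end{proof}

Thus six is the least number of rotors of a fully steerable redundant array. With six, the only such arrays are two triples and three pairs, at arbitrary angles.

Switching cannot be dispensed with. Let $W$ be compact and convex, and fix $H_0\in W$ and $T>\operatorname{diam}W$. A \emph{continuous law} assigns a gimbal path $\theta_b$ to each smooth $b:[0,T]\to W$ with $b(0)=H_0$ and $\|\dot b\|\le1$. It is required only to be continuous from the $C^\infty$ topology to the uniform one. Its \emph{error} is $\sup_{b,t}\|h(\theta_b(t))-b(t)\|$.

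Neither causality nor a rate bound is assumed. The class contains every law given by a locally Lipschitz, possibly time-varying, differential equation with a fixed initial state, if its solutions exist on $[0,T]$. Put
\[
s_*=\min_j\max\{s(u):\|u\|=1,\ u\perp g_j\}\le N .
\]

\begin{thm}\label{thm:cont}
\begin{enumerate}
\item On $W=\kappa\Z$ with $0<\kappa\le1$, every continuous law has error at least $2-(1-\kappa)s_*$. Exactness therefore requires $\kappa\le1-2/N$.
\item On $W=\rho\B$, the error is at least $\rho+2-s_*$. Exactness requires $\rho\le2/\sqrt3$ for the pyramid and $\rho\le\sqrt{15}-1<2.88$ for the dodecahedral array.
\item For two clusters of three rotors, $h$ has a smooth right inverse on $\inte(\frac23\Z)$. For these arrays, the bound on $\kappa$ is sharp.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{a:cont}. \end{proof}

Arrays that are not fully steerable lose only a thin layer when their axes are well spread.

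\begin{thm}\label{thm:depth}
\begin{enumerate}
\item Let $\mu>1$ and $\ell>4/(\mu-1)$. If the set
\[
\Z_\ell=\{H:u^\top H\le s(u)-\ell\text{ for all unit }u\}
\]
is nonempty, it has a refuge. If $\sum_ig_ig_i^\top=\frac N3I_3$, then $\kappa\Z$ has a refuge for $0<\kappa<1-\frac{18}{N(N-3)}$.
\item For the dodecahedral array, $3.6\,\B$ has a refuge.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{a:depth}. \end{proof}

\section{Application to Exponential Attitude Stabilization}\label{s:app}

With gimbal inertia neglected, a spacecraft with inertia matrix $J$ obeys
\[
\dot R=R[\omega]_\times,\qquad J\dot\omega=(J\omega+h)\times\omega-\dot h .
\]
The total momentum $H_T=R(J\omega+h)$ is constant.

Let $\vartheta$ be the MRP of $R$ with hysteresis $\delta>0$, as in \cite{martins}. It flows by $\dot\vartheta=\mathbf T(\vartheta)\omega$ while $\|\vartheta\|\le1+\delta$. It jumps to $-\vartheta/\|\vartheta\|^2$ when $\|\vartheta\|=1+\delta$. The matrix $\mathbf T$ is polynomial and satisfies $4\vartheta^\top\mathbf T(\vartheta)=(1+\|\vartheta\|^2)\vartheta^\top$. Drive $\mathcal H$ with
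\[
v=k_\vartheta\vartheta+k_\omega J\omega,\qquad r=\|v\|,\qquad k_\vartheta,k_\omega>0 .
\]

\begin{thm}\label{thm:stab}
Let $W$ be compact and convex, have a refuge $K$, and contain the ball of radius $\|H_T\|+(1+\delta)k_\vartheta/k_\omega$ about the origin. There are $\alpha,\beta>0$ with the following property. Every maximal solution starting from any attitude, with $\|\vartheta\|\le1+\delta$ and $\theta\in F_q$, is complete, keeps $\theta$ in $\mathcal N$, jumps finitely often, and satisfies
\[
\|(\vartheta,\omega)(t,j)\|\le\alpha e^{-\beta(t+j)}\|(\vartheta,\omega)(0,0)\| .
\]
\end{thm}
\begin{proof} See Appendix~\ref{a:stab}. \end{proof}

For a fully steerable array, $\E=\Z$. The hypotheses can then be met from any spread configuration whenever $\|H_T\|$ is below the inradius of $\E$, by taking $k_\vartheta/k_\omega$ small. Above that radius, some attitudes cannot be held at rest by any controller.

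\section{Optimal gimbal rate of the four-gimbal platform}\label{s:rate}

Let $e_1,e_2$ be orthonormal. The orthogonal four-gimbal platform has attitude
\[
e^{\theta_1[e_1]_\times}e^{\theta_2[e_2]_\times}e^{\theta_3[e_1]_\times}e^{\theta_4[e_2]_\times}.
\]
Let $a_1,\dots,a_4$ be the current gimbal axes in the base frame. In this section, $\omega=\sum_i\dot\theta_ia_i$ is expressed in that frame. Put $x=\theta_2$, $y=\theta_3$ and $\nu=a_3\times a_2$. Then $a_1=\cos x\,a_3+\sin x\,\nu$ and $a_4=\cos y\,a_2+\sin y\,\nu$. The components of $\omega$ along $a_2,a_3,\nu$ are
\begin{equation}\label{eq:kin}
\begin{gathered}
\omega_2=\dot x+\dot\theta_4\cos y,\qquad\omega_3=\dot y+\dot\theta_1\cos x,\\
\omega_\nu=\dot\theta_1\sin x+\dot\theta_4\sin y .
\end{gathered}
\end{equation}

Call $L$ \emph{achievable} if, from some initial configuration, a causal rule lifts every attitude path with $\|\omega\|\le1$ and keeps $\max_i|\dot\theta_i|\le L$. For $L>1$ and $0\le\lambda<\pi/2$, define
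\[
\gamma_L(\lambda)=\sqrt{\max\{0,L^2-\sec^2\lambda\}},\quad
\Psi_L(\lambda)=\int_0^\lambda\gamma_L ,
\]
and $\Gamma(\lambda)=\arctan\sqrt{\sin\lambda}$. Set
\[
L^*=\inf\{L>1:\Psi_L(\lambda)\ge\Gamma(\lambda)\text{ for some }\lambda>0\}.
\]

\begin{thm}\label{thm:rate}
No $L<L^*$ is achievable. Every $L>L^*$ is achieved by a hybrid law with two modes whose gimbal rates are linear in $\omega$. Moreover, $1.44<L^*<1.45$.
\end{thm}
\begin{proof} See Appendix~\ref{a:rate}, where the law is given explicitly. \end{proof}

Numerically, $L^*\approx1.448$.

\section{Conclusion}\label{s:end}

Hybrid path-lifting extends to coordinates that cannot jump, once jumps are replaced by self-motions chosen with hysteresis. For redundant arrays of identical CMGs, this reaches the whole interior of the envelope whenever any causal law with bounded rates can, and continuous laws never do. For the orthogonal four-gimbal platform, one bit of memory suffices to approach the optimal rate.

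The results are kinematic, and the gimbal rates may be discontinuous at mode switches. For CMG arrays, the modes come from a compactness argument, and the rate bound depends on $W$. The largest ball on which a hybrid law can steer the pyramid is not determined here.

\appendices

\section{Proof of Lemma \ref{lem:local}}\label{a:local}

The components $p$ of $f$ normal to $u$ form a submersion. So there are local coordinates $(p,y)$ in which
\begin{equation}\label{eq:normal}
f(p,y)=(p,F(p,y)),\qquad F=u^\top f .
\end{equation}
At the given point, $\partial_yF=0$ and the Hessian in $y$ is $-Q$. The Morse lemma with parameters gives item 2. In the hyperbolic case, apply it to a plane on which $Q$ is indefinite, with the other variables as parameters. This gives $F=y_1y_2+G(p,y_3,\dots)$, and item 1 follows.

For item 3, work in a small closed coordinate box with $|y_1|,|y_2|\le\rho$. Take an interior point with, say, $|y_1|\ge|y_2|$. If $y_1\ne0$, increase $|y_1|$ to $\rho$ while keeping $y_1y_2$ and the other coordinates fixed. If $y_1=0$, do the same along $y_2=0$. This motion keeps $f$ constant and is regular after its initial instant. It ends in the compact regular set where $\max\{|y_1|,|y_2|\}=\rho$.

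Cover the singular points of $f^{-1}(W)$ by the interiors of finitely many boxes. Let $K^0$ be the union of their end sets and the part of $f^{-1}(W)$ outside those interiors.

\section{Proof of Lemma \ref{lem:where}}\label{a:where}

\emph{Item 1.} At such a configuration, $h_i=\sigma_iu$ with $\sigma_i=\pm1$, and both signs occur. The rank is one and the kernel is $\sum\sigma_i\xi_i=0$. Up to reordering and the sign of $u$, $(\sigma_1,\sigma_2,\sigma_3)=(1,1,-1)$. The kernel vectors $(1,-1,0,\dots)$ and $(1,1,2,0,\dots)$ give $Q=2$ and $Q=-2$.

\emph{Item 2.} Any three indices support a nonzero kernel vector, so at most two $\sigma_i$ are negative. For a unit $w\perp u$,
\begin{equation}\label{eq:frame}
\sum_i\sigma_i^2(\tau_i^\top w)^2=\sum_i\big(g_i^\top(u\times w)\big)^2\ge\mu .
\end{equation}
Removing the term $j$ leaves at least $\mu-1$. Hence $\tau_j=-\sum_{i\ne j}z_i\sigma_i\tau_i$ for some $z$ with $\|z\|^2\le1/(\mu-1)$. The kernel vector with $\xi_j=1$ and $\xi_i=z_i\sigma_i$ gives $0\le Q\le\sigma_j+1/(\mu-1)$. Now use $u^\top h=s(u)-2\sum_{\sigma_j<0}|\sigma_j|$.

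\emph{Item 3.} The axes satisfy $(g_i^\top g_j)^2=1/5$ for $i\ne j$. The vertices of the icosahedron form a spherical $5$-design. Thus $\sum g_ig_i^\top=2I_3$ and $\sum(g_i^\top u)^2(g_i^\top w)^2=2/5$ for orthonormal $u,w$.

At a singular point that is not hyperbolic, choose the sign of $u$ so that $Q\ge0$. If no $\sigma_i$ is negative, then $\|h\|\ge s(u)\ge\sum c_i^2=4$.

Suppose $\sigma_j=-c<0$. Let $\xi$ be the $j$th unit vector minus the vector with entries $\frac12\sigma_i^2\tau_i^\top\tau_j$. The sums in \eqref{eq:frame} equal $2$, so $\xi$ is in the kernel. Also $\sum_i\sigma_i^4(\tau_i^\top\tau_j)^2=2-\frac25$. Since $\sigma_i^5\le\sigma_i^4$,
\[
0\le4Q(\xi)\le\tfrac85-c^4-c(2-c^2)^2 .
\]
On $[0,1]$, the function $c^4+c(2-c^2)^2$ has derivative at least $(2-3c^2)^2$. It exceeds $1.62$ at $c=0.52$, so $c<0.52$.

After a choice of the sign of $g_j$, the vector $u$ is within $31.4^\circ$ of $g_j$. Distinct axes are more than $63.4^\circ$ apart, so $\sigma_i>0$ for all $i\ne j$. The angle between $P_iu$ and $P_ig_j$ is then acute, with sine at most $c/\|P_ig_j\|$. Hence $g_j^\top h_i\ge\sqrt{4/5-c^2}>0.727$ for $i\ne j$, and $\|h\|\ge g_j^\top h>3.6$.

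\section{Proof of Lemma \ref{lem:lone}}\label{a:lone}

Let rotor 1 be alone in its cluster. Suppose, for a contradiction, that every polygonal path in $\inte\E$ has a continuous lift.

Let $\mathcal U$ be the set of unit vectors $u$ such that every $c_i(u)>0$ and the $g_i\times u$ span $u^\perp$. If the axes span $\R^3$, this is the sphere minus a finite set. Otherwise it consists of two opposite open hemispheres. For $u\in\mathcal U$, define $\theta(u)$ by
\[
h_1=-P_1u/c_1,\qquad h_i=P_iu/c_i\quad(i>1),
\]
and put $H(u)=h(\theta(u))$.

The configuration $\theta(u)$ has rank two and determines $u$. Every singular configuration near it is $\theta(u')$ for some $u'$ near $u$. A nonzero kernel vector supported on rotors $2,3,4$ has $Q>0$. The lifting hypothesis will be shown to force $H(\mathcal U)\subset\partial\E$, against Step 2 below.

\emph{Step 1: $H$ has finite fibers.} Suppose $H(u)=H_0$ for infinitely many $u$. Index the clusters by $j$, and write $g_j$ for the axis of cluster $j$ in this step. Let $n_1=-1$ and $n_j=N_j$ otherwise. Consider the tuples $(z_1,\dots,z_k)$ of vectors of $\mathbb C^3$ such that
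\[
g_j^\top z_j=0,\qquad z_j^\top z_j=1,\qquad\sum_jn_jz_j=H_0,
\]
and the $g_j\times z_j$ span a space of dimension at most two. They form an infinite complex affine algebraic set, which is therefore unbounded.

Along an unbounded sequence, divide by $\max_j\|z_j\|$ and pass to a limit $(\zeta_j)\ne0$. Then $\sum n_j\zeta_j=0$, $\zeta_j^\top\zeta_j=0$ and $g_j^\top\zeta_j=0$. The last two equations give $g_j\times\zeta_j=\pm\mathrm i\,\zeta_j$, so all $\zeta_j$ lie in one complex plane.

The real and imaginary parts of a nonzero $\zeta_j$ span $g_j^\perp$. Thus the nonzero $\zeta_j$ are pairwise nonproportional. A plane of $\mathbb C^3$ contains at most two lines on which $\zeta^\top\zeta=0$. So at most two $\zeta_j$ are nonzero, and they are linearly independent. This contradicts $\sum n_j\zeta_j=0$.

\emph{Step 2: some $H(u)$ lies in $\inte\E$.} Suppose the axes span $\R^3$. Choose $u\in\mathcal U$ in the plane of $g_1,g_2$ with $c_1>c_2$. Then $\tau_1=\pm\tau_2$, and a kernel vector supported on rotors $1,2$ has $Q=c_2-c_1<0$. So $\theta(u)$ is hyperbolic, and Lemma~\ref{lem:local}(1) applies.

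Suppose instead that all axes are normal to a unit vector $u$. Then $H(u)=(N-2)u$. Put $w_i=g_i\times u$ and consider
\[
h_i=\sqrt{1-z_i^2}\,u+z_iw_i ,
\]
with $z$ in the polytope $\Pi=\{z\in[-1,1]^N:\sum z_iw_i=0\}$. Here $h=\phi(z)u$ with $\phi(z)=\sum\sqrt{1-z_i^2}$.

If $\phi<N-2$ at a vertex of $\Pi$, then $\phi$ crosses $N-2$ with nonzero derivative inside the segment from $0$ to that vertex. Since the $w_i$ span $u^\perp$, the crossing is a regular preimage of $H(u)$.

A vertex has at least $N-2$ coordinates equal to $\pm1$, so $\phi\le2$ there. This settles $N\ge5$. For $N=4$, a vertex with $z_1\ne0$ has at least three nonzero coordinates, because no other $w_i$ is parallel to $w_1$. Then $\phi<2$. If no such vertex exists, then $w_2,w_3,w_4$ are parallel. In that case $(h_1,\dots,h_4)=(u,u,w_2,-w_2)$ is a regular preimage of $2u$.

\emph{Step 3: forced directions.} Let $\mathcal G$ be the set of $u\in\mathcal U$ with two properties:
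\begin{itemize}
\item $H(u)\in\partial\E$;
\item for each neighborhood $U$ of $\theta(u)$, some polygonal path in $\inte\E$ has all its lifts ending in $U$.
\end{itemize}
The set $\mathcal G$ is closed in $\mathcal U$. Reversing all rotors shows that $\mathcal G=-\mathcal G$.

To see that $\mathcal G$ is nonempty, take a configuration that maximizes $g_1^\top h$ and has $\tau_1$ not parallel to $\tau_2$. Maximality determines $h_2,\dots,h_N$, so this configuration is the only preimage of its value. It has rank two, and $Q=\sum_{i>1}c_i(g_1)\xi_i^2$ is positive definite on the kernel.

By Lemma~\ref{lem:local}(2) and compactness, each nearby singular configuration is also the only preimage of its value. That value lies in $\partial\E$ and is a limit of interior points. These configurations include $\theta(u)$ for $u$ the normalization of $g_1-\epsilon h_1$ with small $\epsilon>0$. Constant paths show that such $u$ lie in $\mathcal G$.

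\emph{Step 4: $\mathcal G$ is open.} Let $u_0\in\mathcal G$. Use the coordinates \eqref{eq:normal}, with $\theta(u_0)=(p_0,0)$ and $H(u_0)=(p_0,z_0)$. A fiber over $\partial\E$ contains only singular points, so $\theta(u_0)$ is isolated in its fiber by Step 1.

Since $y$ has dimension $N-2\ge2$, the function $F(p_0,y)-z_0$ has constant sign on a small punctured ball $0<\|y\|\le\rho$. The sign is negative because $Q$ has a positive direction. Put
\begin{gather*}
U=\{\|p-p_0\|\le\rho,\ \|y\|\le\rho\},\\
G(p)=\max_{\|y\|\le\rho}F(p,y).
\end{gather*}
The function $G$ is continuous. Choose an open cylinder $O=O'\times O''$ about $(p_0,z_0)$ that misses $h(\partial U)$, with $O'$ a disc and $G(O')\subset O''$. Then
\[
h(U)\cap O=\{(p,z)\in O:z\le G(p)\}.
\]
The set $O_-=\{(p,z)\in O:z<G(p)\}$ is open, connected and contained in $\inte\E$.

Because $u_0\in\mathcal G$, some path ends in $O$ and has all its lifts ending in $U$. It can be continued vertically into $O_-$. Under any further continuation within $O\cap\inte\E$, its lifts stay in $U$. This has two consequences.

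First, $(p,G(p))\in\partial\E$ for every $p\in O'$. Otherwise the path could be continued upward through that point and out of $h(U)$.

Second, $F(p,\cdot)$ has a unique maximizer for every $p\in O'$. The maximizers are singular, so they have the form $\theta(u)$, and by Step 1 there are finitely many of them, $y_1,\dots,y_l$. Their normals $u$ are distinct, hence so are the gradients $\partial_pF(p,y_i)$. Suppose $l\ge2$, and choose $w$ whose inner products with these gradients are distinct.

Take disjoint small closed balls about the $y_i$. The maximum of $F(p+\epsilon w,\cdot)$ on the $i$th ball is
\[
G(p)+\epsilon\,w^\top\partial_pF(p,y_i)+o(\epsilon).
\]
For small $\epsilon>0$, the maximizers over the segment from $p-\epsilon w$ to $p+\epsilon w$ lie inside the balls. At one end they all lie in one ball, and at the other end in a different ball. A polygonal path in $O_-$ over this segment, close enough to the graph of $G$, then has no continuous lift in $U$. This contradiction gives $l=1$.

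The unique maximizer is $\theta(u(p))$, where $p\mapsto u(p)$ is continuous and injective. By invariance of domain, $u(O')$ is a neighborhood of $u_0$. Driving the path to just below $(p,G(p))$ forces its lifts close to $\theta(u(p))$. Hence $u(O')\subset\mathcal G$.

Steps 3 and 4 give $\mathcal G=\mathcal U$, which contradicts Step 2.

\section{Proof of Lemma \ref{lem:alg}}\label{a:alg}

Let $M=1+\max\|A^\#\|$, and let $\Lambda$ be a Lipschitz constant of all the $V_q$. Choose $k_0\ge MT_0e^{\Lambda T_0}/\varepsilon$ and $L=M+k_0\max_q\max\|V_q\|$. Then $\|\dot\theta\|\le Lr$. By compactness, choose $\eta\le\min\{\varepsilon,\Delta/8\}$ so that every point of $K$ within $\eta$ of $f^{-1}(W)$ is within $\Delta/8$ of $K_W$.

Initially and after each jump, $\dist(\theta,F_q)\le\Delta/4$. The next jump needs $\dist(\theta,F_q)\ge7\Delta/8$. So $\theta$ travels more than $\Delta/2$ before each jump, which proves item 2.

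Fix a time $t$ in an interval of flow with mode $q$. Let $t_0\le t$ be the last time in that interval at which $\theta\in S_q$. On $(t_0,t)$, the measurement is farther than $\Delta$ from $F_q$. The flow condition therefore keeps it outside $\inte K$ at almost all such times.

Put $\varsigma(t')=k_0\int_{t_0}^{t'}r$. Then $\|\dot\theta-\dot\varsigma V_q(\theta)\|\le M\dot\varsigma/k_0$. By Gronwall's inequality, as long as $\varsigma(t')\le T_0$, the point $\theta(t')$ is within $\varepsilon$ of the $V_q$-orbit of $\theta(t_0)$ at time $\varsigma(t')$.

If $\varsigma(t)>T_0$, then before time $t$ the configuration comes within $\varepsilon$ of the center of a $3\varepsilon$-ball in $\inte K$. The measurement then lies in $\inte K$ on an interval of time, a contradiction. Hence $\varsigma(t)\le T_0$ and $\theta(t)\in\mathcal N$. Item 1 follows from $AV_q=0$ and $AA^\#=I$ near $\mathcal N$.

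For steerability, take $v=\dot b$ and $r=\|\dot b\|$, with no perturbation. Jump as soon as $D$ is reached, to the least admissible mode. This rule is causal. While $\theta$ is in the neighborhood of $\mathcal N$ on which $AA^\#=I$, one has $f(\theta)=b\in W$, and so $\theta\in\mathcal N$. Thus $\theta$ never leaves that neighborhood. By item 2, the solution exists for all $t$.

\section{Proof of Theorem \ref{thm:main}}\label{a:main}

\emph{Necessity.} Let the array be fully steerable. Given a polygonal path in $\inte\E$, apply Definition~\ref{def:steer} to a small closed neighborhood of it. A command can travel to the start of the path and then follow it, so the path has a lift.

This lift avoids singular configurations. Indeed, at a singular one, the command could be continued at unit speed in a direction $u$ normal to the image of $A$. Along a Lipschitz lift, $u^\top h$ changes only to second order in time.

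By Lemma~\ref{lem:lone}, every cluster has at least two rotors. Suppose $k=2$ and rotors $1,2$ form a cluster. Let $w$ be a unit vector normal to both axes, and measure $\theta_1,\theta_2$ from $w$ in the same sense. Now $\E=\Z$ contains $\pm Nw$. So the segment from $(N-1)w$ to $-(N-1)w$ lies in $\inte\E$.

Along its lift, $g_3^\top h=0$, which means $\sin\theta_1+\sin\theta_2=0$. The sum $\cos\theta_1+\cos\theta_2$ goes from at least $1$ to at most $-1$. While it is positive, the two cosines are equal. At its first zero, both vanish. There every $\tau_i$ is normal to $g_3$, so the configuration is singular, a contradiction.

\emph{Sufficiency.} Each cluster fills the disc of radius $N_j$ in its plane. Thus $\E=\Z$, and $\inte\E$ is the sum of the open discs. Let $X_j$ be the open disc if $N_j\ge3$, and the open disc without its center if $N_j=2$. Let $\Sigma:\prod_jX_j\to\inte\E$ be the sum map, which is open.

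The fibers of $\Sigma$ are nonempty and polygonally connected. Without the punctures, they are convex open subsets of affine spaces. Punctures occur only if $k\ge3$. The planes of the other clusters then span $\R^3$, so each puncture removes an affine subspace of codimension two.

Each cluster, as a map into its plane, has two properties:
\begin{itemize}
\item[(a)] every polygonal path in $X_j$ lifts through regular configurations, from any regular initial one;
\item[(b)] over a compact subset of $X_j$, all regular configurations are joined by regular self-motions to one compact regular set.
\end{itemize}
For $N_j=2$, they hold because the regular set is a double cover of $X_j$. For $N_j\ge3$, they follow from Lemmas~\ref{lem:where}(1), \ref{lem:local}(3) and \ref{lem:alg}. In both cases, the image of the regular set is $X_j$.

Given $W$, choose a compact $X^0\subset\prod_jX_j$ with $\Sigma(X^0)\supset W$. Let $K^0$ be the product of the compact sets that (b) provides for the projections of $X^0$. The spread configurations are those in which every cluster is regular, and they form an open subset of $\Reg$.

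Take a spread configuration over $W$. Move its cluster momenta to $X^0$ along a polygonal path in a fiber of $\Sigma$, and lift this path by (a). Then apply (b). The result is a regular self-motion ending in $K^0$. Hence every compact neighborhood of $K^0$ consisting of spread configurations is a refuge. Lemma~\ref{lem:alg} completes the proof.

\section{Proof of Theorem \ref{thm:cont}}\label{a:cont}

\emph{Items 1 and 2.} Let the law have error $\epsilon$. For $H\in W$, let $\Theta(H)$ be its final configuration under the command $b(t)=H_0+(t/T)(H-H_0)$. The map $\Theta$ is continuous, and $\|h(\Theta(H))-H\|\le\epsilon$.

Let $j$ attain the minimum in $s_*$, and let $l$ be a continuous map from the unit circle of $g_j^\perp$ to $W$. Send $u$ to the momentum of rotor $j$ in the configuration $\Theta(l(u))$. This self-map of the circle factors through the convex set $W$, so it has degree zero. It therefore sends some $u$ to $-u$. For that $u$,
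\[
u^\top l(u)-\epsilon\le u^\top h(\Theta(l(u)))\le s(u)-2,
\]
and $s(u)\le s_*$.

For item 2, take $l(u)=\rho u$. For item 1, take $l(u)=\kappa\sum_iP_iu/(c_i^2+\iota^2)^{1/2}$. Then $u^\top l(u)\ge\kappa(s(u)-N\iota)$, and one lets $\iota\to0$.

For the dodecahedral array and $u\perp g_j$, one has $c_j=1$ and $\sum_{i\ne j}c_i^2=3$. Thus $s_*\le1+\sqrt{15}$.

For the pyramid and $u\perp g_j$, the three numbers $z_i=(g_i^\top u)^2$ equal $\frac89\cos^2(\varphi+2\pi i/3)$. Their sum and their sum of squares do not depend on $\varphi$. Let $P$ be the quadratic that agrees with $\sqrt{1-z}$ at $0$ and is tangent to it at $2/3$. The third derivative of $\sqrt{1-z}$ is negative, so $\sqrt{1-z}\le P(z)$ on $[0,1]$. The sum $\sum P(z_i)$ is constant. Its value at $(0,\frac23,\frac23)$ gives $s_*=2+2/\sqrt3$.

\emph{Item 3.} Let $w$ be a unit vector in both cluster planes. A partition of unity gives a smooth splitting $H=a'+b'$ on $\inte(\frac23\Z)$, with $a',b'$ in the two planes and of norm below $2$. Assign $a'-w$ and $b'+w$ to the two clusters. It suffices to invert one triple smoothly on
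\[
X=\{a\in\mathbb C:|a|<3,\ \operatorname{Re}a<1\}.
\]

The sets $[0,1)$ and $\{|a|\ge1\}$ are disjoint and closed in $X$. Choose a smooth $\chi$ that vanishes near the first and equals $1$ on the second. With $\arg a\in(0,2\pi)$, put
\[
h_1=\exp\big(\mathrm i\,[\chi(a)\arg a+(9-|a|^2)/6]\big).
\]
Then $z=a-h_1$ satisfies $0<|z|<2$. This is automatic for $|a|<1$. For $|a|\ge1$, it follows from $0<(9-|a|^2)/6<3-|a|$. Finally, set $h_{2,3}=\frac z2\big(1\pm\mathrm i\sqrt{4/|z|^2-1}\big)$.

\section{Proof of Theorem \ref{thm:depth}}\label{a:depth}

By Lemma~\ref{lem:where}, all singular configurations over $\Z_\ell$ are hyperbolic, as are those over $3.6\,\B$ in item 2. By Lemma~\ref{lem:local}(3), it remains to show that these sets meet $\E$. Both are convex and symmetric, so they contain $0$.

For $N=6$, pair the rotors and make each pair cancel along a line common to its two planes. Thus $0\in\E$.

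In item 1, suppose $0\notin\E$, and let $\theta$ minimize $\|h\|$. It is singular with normal $u=-h/\|h\|$, and the second-order condition gives $Q\ge0$. Since $0\in\Z_\ell$, one has $s(u)\ge\ell$. Lemma~\ref{lem:where}(2) then gives $u^\top h>0$, a contradiction.

In the isotropic case, $\mu=N/3$ and $s(u)\ge\sum c_i^2=2N/3$. Hence $\kappa\Z\subset\Z_\ell$ for $\ell=2N(1-\kappa)/3>12/(N-3)$, and the same argument applies.

\section{Proof of Theorem \ref{thm:stab}}\label{a:stab}

While $\theta$ is near $\mathcal N$,
\[
\dot h=v=k_\omega\big(R^\top H_T+(k_\vartheta/k_\omega)\vartheta-h\big).
\]
So $h$ moves toward a point of the convex set $W$ and stays in $W$. As in Appendix~\ref{a:alg}, $\theta$ then stays in $\mathcal N$. Also, $J\omega=R^\top H_T-h$ is uniformly bounded.

Use the function $V=2k_\vartheta\ln(1+\|\vartheta\|^2)+\frac12\omega^\top J\omega$ of \cite{tsiotras}. During flows, $\dot V=-k_\omega\omega^\top J\omega$. At each jump of $\vartheta$, $V$ drops by $4k_\vartheta\ln(1+\delta)$. So the number of these jumps is uniformly bounded.

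Let $V_\epsilon=V+\epsilon\vartheta^\top J\omega$. On the bounded set of states, there is a constant $c$ such that
\[
\dot V_\epsilon\le-k_\omega\omega^\top J\omega-\epsilon k_\vartheta\|\vartheta\|^2+\epsilon c\|\omega\|(\|\omega\|+\|\vartheta\|).
\]
For small $\epsilon$, the function $V_\epsilon$ is comparable to $\|(\vartheta,\omega)\|^2$ and decays exponentially during flows. No jump increases $\|(\vartheta,\omega)\|$. This gives a uniform exponential bound in $t$.

In particular, $\int_0^\infty\|v\|$ is uniformly bounded. By Lemma~\ref{lem:alg}(2), so is the number of jumps of $q$. Since $j$ is bounded, enlarging $\alpha$ gives the stated estimate. Maximal solutions are complete because the state is bounded and can always flow or jump.

\section{Proof of Theorem \ref{thm:rate}}\label{a:rate}

\subsection{Coordinates}

Reflecting $x$ or $y$, or shifting either by $\pi$, preserves \eqref{eq:kin} up to signs of the rates and of the components of $\omega$. So $x$ and $y$ may be folded into $[0,\pi/2]$. The equations are also symmetric under the exchange of $(x,\theta_1,\omega_2)$ with $(y,\theta_4,\omega_3)$.

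On the open square, define $S=\sin\lambda=\sin x\sin y$ and
\[
\tan\psi=\tan x\cos y,\qquad\tan\tilde\psi=\tan y\cos x .
\]
Then $\tan\psi\tan\tilde\psi=S$. The pair $(\lambda,\psi)$ gives coordinates onto $(0,\pi/2)^2$, with
\begin{equation}\label{eq:sph}
\cos x=\cos\lambda\cos\psi,\qquad\cot y=\sin\psi\cot\lambda .
\end{equation}
Substitution in \eqref{eq:kin} gives
\begin{equation}\label{eq:game}
\dot\lambda=n^\top\omega,\qquad\dot\psi=-\dot\theta_4+\sec\lambda\;n'^\top\omega,
\end{equation}
where the following vectors are orthonormal:
\begin{align*}
n&=\sec\lambda\,(\cos x\sin y,\ \sin x\cos y,\ -\cos x\cos y),\\
n'&=\sec\lambda\,(\cos y,\ -S\cos x,\ \cos^2x\sin y).
\end{align*}
The symmetric formula holds for $\tilde\psi$ and $\theta_1$.

\subsection{The constant}

The derivative of $\Psi_L-\Gamma$ has the sign of
\begin{equation}\label{eq:quad}
4L^2S(1-S)-(1+S).
\end{equation}
Thus $\Psi_L-\Gamma$ starts from zero, decreases, and increases only between the two roots of \eqref{eq:quad}. It is nonnegative at some $\lambda>0$ exactly when it is nonnegative at the larger root.

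The substitution $\sin\lambda=\sqrt{1-L^{-2}}\sin\varphi$ shows that $\Psi_L$ has maximum $(L-1)\pi/2$, first reached at $\cos\lambda=1/L$. For $L=1.44$, this maximum is below $0.692$, while $\Gamma>0.699$ at the larger root $S=0.7095\ldots$. For $L=1.45$, it exceeds $0.706$, while $\Gamma<0.706$ at $\cos\lambda=1/L$. Hence $1.44<L^*<1.45$.

By continuity, $\Psi_{L^*}\le\Gamma$, with tangency at the point $\lambda_*$ given by the larger root. There $\gamma_{L^*}=\Gamma'>0$, so $\lambda_*<\arccos(1/L^*)<1$.

\subsection{Lower bound}

Suppose $L<L^*$ is achievable. Fix $L'$ with $\max\{1,L\}<L'<L^*$, and write $\gamma,\Psi$ for $\gamma_{L'},\Psi_{L'}$. Then $\Psi<\Gamma$ for $\lambda>0$, and $\max\Psi<\pi/4$.

Let $\mathcal A$ be the closure of the set of configurations reached by the rule. By causality and the Arzel\`a--Ascoli theorem, from each point of $\mathcal A$, every constant unit $\omega$ has a lift that stays in $\mathcal A$ with rates at most $L$. Let $\mathcal P$ be the set of configurations that fold into the open square and satisfy
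\[
\psi\ge\Psi(\lambda),\qquad\tilde\psi\ge\Psi(\lambda).
\]

The set $\mathcal A$ meets $\mathcal P$. Indeed, command an attitude with $a_4=a_1$, so that $x=y=\pi/2$ after folding. Then apply the constant $\omega$ whose initial components are $(1,1,0)/\sqrt2$. By \eqref{eq:kin}, both folded angles equal $\pi/2-t/\sqrt2+O(t^2)$. So $\psi,\tilde\psi\to\pi/4$ as $t\to0$.

The infimum of $\lambda$ on $\mathcal A\cap\mathcal P$ is zero. Otherwise it is attained, because $\mathcal P$ is compact over compact ranges of $\lambda$ in $(0,\pi/2)$. At a minimizer, one of the two inequalities is strict, since $\tan^2\Psi<S$. By symmetry, let it be the second.

Since $\sec^2\lambda+\gamma^2\ge L'^2$ and $\gamma\ge0$, there is a unit $\omega$ with
\[
n^\top\omega<0,\qquad(\sec\lambda\;n'-\gamma n)^\top\omega>L .
\]
By \eqref{eq:game}, its lift decreases $\lambda$ and increases $\psi-\Psi(\lambda)$ for a short time. This contradicts minimality.

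Take a convergent sequence in $\mathcal A\cap\mathcal P$ with $\lambda\to0$. By \eqref{eq:sph}, $\cot y\ge\sin\Psi(\lambda)\cot\lambda$, and the right side tends to $\sqrt{L'^2-1}$. So the limit has $\sin y\le1/L'$, and likewise $\sin x\le1/L'$. One of the two sines is zero. But lifting $\omega=\nu$ from this point requires $L(\sin x+\sin y)\ge1$, by \eqref{eq:kin}. This contradicts $L<L'$.

\subsection{The barrier}

Now write $\gamma,\Psi$ for $\gamma_{L^*},\Psi_{L^*}$. Consider the curve $\psi=\Psi(\lambda)$, $0<\lambda\le\lambda_*$. On it, $\psi<\pi/4$. The function $\gamma$ is concave and decreasing there, with $\gamma_0=\gamma(0)>1$. Hence
\begin{equation}\label{eq:est}
\gamma\lambda\le\psi\le\gamma_0\lambda,\qquad\psi\ge\lambda/2 .
\end{equation}

By \eqref{eq:sph}, $x$ increases along the curve. So does $y$, because $\gamma\cot\psi\le1/\lambda\le1/(\sin\lambda\cos\lambda)$. At $\lambda=0$, the angle $y$ extends to an even smooth function of $\lambda$, and $x$ to an odd one with positive derivative.

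The curve is thus the graph of a function $Y$ that is smooth and even, and nondecreasing on $[0,x_*]$. It satisfies $\sin Y(0)=1/L^*$. Also $Y(x_*)=x_*$, because $\psi=\tilde\psi$ at $\lambda_*$.

Next, $|d\tilde\psi/d\lambda|\le\gamma$ along the curve. To see this, differentiate $\tan\psi\tan\tilde\psi=S$:
\[
\frac{d\tilde\psi}{d\lambda}=\frac{\sin2\tilde\psi}{2}\,E,\qquad E=\cot\lambda-\frac{2\gamma}{\sin2\psi}.
\]
By \eqref{eq:est} and $\lambda<1$,
\[
\frac{2\gamma}{\sin2\psi}-2\gamma\le\frac{\gamma(1-\psi)}{\psi}\le\frac{1-\lambda/2}{\lambda}\le\cot\lambda .
\]
So $E\ge-2\gamma$, which gives the lower bound.

For the upper bound, first let $S\le1/2$. Since $\gamma^2=\gamma_0^2-\tan^2\lambda$,
\[
E\le\frac{1-\gamma/\gamma_0}{\lambda}\le\frac{\tan^2\lambda}{\lambda}<0.64<\sqrt{2/3}<\gamma .
\]
Now let $1/2\le S\le\sin\lambda_*$. The concave expression \eqref{eq:quad} is nonnegative at both ends of this range. Hence $\gamma\ge\Gamma'=\cos\lambda/(2\sqrt S(1+S))$, and
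\begin{align*}
\frac{2\gamma}{\sin2\psi}+\frac{2\gamma}{\sin2\tilde\psi}
&=\gamma\Big(1+\frac1S\Big)(\tan\psi+\tan\tilde\psi)\\
&\ge\frac{2\gamma(1+S)}{\sqrt S}\ge\cot\lambda .
\end{align*}
This is the upper bound.

By \eqref{eq:game} and its symmetric form, a motion tangent to the curve has
\[
|\dot\theta_1|,|\dot\theta_4|\le\sqrt{\sec^2\lambda+\gamma^2}\,\|\omega\|=L^*\|\omega\| .
\]
By \eqref{eq:sph}, $x$ is the distance to a fixed point on the sphere with latitude $\lambda$ and longitude $\psi$. Hence $|dx/d\lambda|\le(1+\gamma^2\cos^2\lambda)^{1/2}\le L^*$. The same holds for $y$, using $\tilde\psi$. So all four rates are at most $L^*\|\omega\|$.

\subsection{The hybrid law}

Let $L>L^*$. Extend $Y$ by the constant $x_*$ for $x\ge x_*$. For a small $\Delta>0$, put $B=y-Y(x)+2\Delta$ in folded coordinates. Mode 1 operates on
\[
\Omega=\{B\ge0,\ y\ge x-\Delta\}.
\]
Let $v_0$ solve \eqref{eq:kin} with $\dot\theta_1=0$. Let $v_1$ solve \eqref{eq:kin} with $\dot y=Y'(x)\dot x$. The law is
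\[
\dot\theta=\chi v_0+(1-\chi)v_1,\qquad\chi=\min\{1,B/\Delta\}.
\]
It jumps to mode 2 when $y\le x-\Delta$. Mode 2 is the image of mode 1 under the exchange symmetry.

The components of $v_0$ are at most $\|\omega\|/\sin y$ in magnitude, and $y\ge Y(0)-2\Delta$ on $\Omega$.

The vector $v_1$ is used only where $B\le\Delta$. There $x\le Y(x)\le x_*$, and the point is within $2\Delta$ of the barrier. In that zone, $v_1$ is well defined and smooth, because the determinant of its linear system is $\pm(\cos x\sin y+Y'\sin x\cos y)\ne0$.

By continuity, for small $\Delta$, all components of $v_0$ and $v_1$ are at most $L\|\omega\|$ in magnitude. So are those of $\dot\theta$.

Since $v_1$ keeps $B$ constant, $|\dot B|\le cB\|\omega\|$ where $B\le\Delta$, for a constant $c$. Thus $B\ge0$ is preserved.

At a jump, $x=y+\Delta$, and $x\ge y\ge Y(x)-2\Delta\ge Y(y)-2\Delta$. So the state lies in the region of mode 2. The difference $x-y$ must change by $2\Delta$ between jumps, so jumps do not accumulate. From any point of $\Omega$, the law therefore lifts every command for all time.

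\begin{thebibliography}{99}
\bibitem{bhat} S. P. Bhat and D. S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems \& Control Letters}, vol.~39, 2000.
\bibitem{mayhew} C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, ``On path-lifting mechanisms and unwinding in quaternion-based attitude control,'' \emph{IEEE Trans. Automatic Control}, vol.~58, 2013.
\bibitem{martins} L. Martins, C. Cardeira, and P. Oliveira, ``Hybrid path-lifting algorithm and equivalence of stability results for MRP-based control strategies,'' arXiv:2302.01983, 2023.
\bibitem{margulies} G. Margulies and J. N. Aubrun, ``Geometric theory of single-gimbal control moment gyro systems,'' \emph{J. Astronautical Sciences}, vol.~26, 1978.
\bibitem{bedrossian} N. S. Bedrossian, J. Paradiso, E. V. Bergmann, and D. Rowell, ``Redundant single gimbal control moment gyroscope singularity analysis,'' \emph{J. Guidance, Control, and Dynamics}, vol.~13, 1990.
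\bibitem{kurokawa98} H. Kurokawa, ``A geometric study of single gimbal control moment gyros,'' Report of Mechanical Engineering Laboratory, no.~175, 1998.
\bibitem{kurokawa07} H. Kurokawa, ``Survey of theory and steering laws of single-gimbal control moment gyros,'' \emph{J. Guidance, Control, and Dynamics}, vol.~30, pp.~1331--1340, 2007.
\bibitem{yoshikawa} T. Yoshikawa, ``A steering law for a roof-type configuration for a single-gimbal control moment gyro system,'' NASA TM X-64907, 1974.
\bibitem{wie} B. Wie, D. Bailey, and C. Heiberg, ``Singularity robust steering logic for redundant single-gimbal control moment gyros,'' \emph{J. Guidance, Control, and Dynamics}, vol.~24, 2001.
\bibitem{dearing} T. L. Dearing, J. Hauser, C. Petersen, M. M. Nicotra, and X. Chen, ``Attitude trajectory optimization and momentum conservation with control moment gyroscopes,'' arXiv:2211.02110, 2022.
\bibitem{borisevich} A. Borisevich, ``Tracking through decoupling singularities: A singularity-robust homotopy-continuation extension of feedback linearization,'' arXiv:2607.10436, 2026.
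\bibitem{gottlieb} D. H. Gottlieb, ``Robots and fibre bundles,'' \emph{Bull. Soc. Math. Belgique}, vol.~38, 1986.
\bibitem{baker} D. R. Baker and C. W. Wampler, ``On the inverse kinematics of redundant manipulators,'' \emph{Int. J. Robotics Research}, vol.~7, no.~2, pp.~3--21, 1988.
\bibitem{pavesic} P. Pave\v{s}i\'c, ``A topologist's view of kinematic maps and manipulation complexity,'' arXiv:1707.03899, 2017.
\bibitem{long} G. L. Long, R. P. Paul, and W. D. Fisher, ``The Hamilton wrist: A four-revolute-joint spherical wrist without singularities,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 1989.
\bibitem{prieur} C. Prieur, R. Goebel, and A. R. Teel, ``Hybrid feedback control and robust stabilization of nonlinear systems,'' \emph{IEEE Trans. Automatic Control}, vol.~52, 2007.
\bibitem{basar} T. Ba\c{s}ar and G. J. Olsder, \emph{Dynamic Noncooperative Game Theory}, 2nd ed. SIAM, 1999.
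\bibitem{goebel} R. Goebel, R. G. Sanfelice, and A. R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.
\bibitem{tsiotras} P. Tsiotras, ``Stabilization and optimality results for the attitude control problem,'' \emph{J. Guidance, Control, and Dynamics}, vol.~19, 1996.
\end{thebibliography}

\end{document}
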